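\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\begin{frontmatter}

\title{Short Proofs of Approximation Guarantees for Emergency Vertex Cover with Few Stations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Emergency Vertex Cover problem (Em-VC), stations at the vertices of a connected graph with positive edge lengths receive budgets of minimum sum, so that each edge can be reached and traversed within the budget of some station. Niu and Jia proved that allowing at most $\ell$ stations raises the optimum by a factor of at most $\alpha_\ell$, where $\alpha_1=4/3$, $\alpha_2=5/4$, and $\alpha_\ell$ decreases to $\sqrt5-1$. We give a short combinatorial proof of this theorem for every $\ell$. It uses only the triangle inequality and the centroid of a spanning tree on the stations, and it needs no continuous relaxation or rounding. The same centroid shows that the worst-case factor tends to $1$ as $\ell$ grows, which gives a polynomial-time approximation scheme for rational edge lengths. When every edge must be covered by two distinct stations, Niu and Jia proved that the best two-station solution costs at most $5/3$ times the unrestricted optimum. We obtain the factor $8/5$ by a shorter argument.
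\end{abstract}

\begin{keyword}
Emergency vertex cover \sep Coverage with few stations \sep Fault-tolerant coverage \sep Approximation algorithms \sep Tree centroid
\end{keyword}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Planning an emergency service on a road network involves deciding where teams are based and how far each team can travel. In the classical covering model, the range is prescribed and only the locations are chosen~\cite{toregas1971}. Later models treat the range as a resource that must be paid for, whether the demand lies at vertices, as in broadcast domination~\cite{heggernes2006}, or on edges, as in power vertex cover~\cite{angel2015}. A cheapest plan may then spread its resources over many sites, and it is natural to ask how much is lost by using only a few.

Angel et al.~\cite{angel2026} proposed Emergency Vertex Cover (Em-VC), in which a station covers an edge if its budget pays for traveling to the edge and then along it. They showed that minimizing the total budget is NP-hard and that one station achieves the factor $4/3$. The main theorem of Niu and Jia~\cite[Theorem~1]{niu2026} extends this to every station limit: on a connected graph with positive edge lengths, $\ell$ stations achieve the factor $\alpha_\ell$, where $\alpha_1=4/3$ and $\alpha_\ell=1+\alpha_{\ell-1}/(4+\alpha_{\ell-1})$. Their proof expands the graph into a continuous metric space, estimates covered lengths along shortest paths, merges balls into a single ball, and rounds its center to a vertex. It then deletes the edges covered only by the largest station and shows that the residual components are self-contained instances.

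We prove the same theorem without any of these steps. The main change is the choice of the distinguished station. We join two stations when they reach a common vertex, take a spanning tree, and split it at its \emph{centroid} instead of at the largest station. If the total budget is $S$ and the heaviest branch has budget $x$, then one station of budget $2S-2x$, placed where that branch meets the centroid, covers everything. This observation replaces the continuous part of the earlier proof. We compare it with two candidate solutions taken from~\cite{niu2026}, which absorb the heaviest branch or cover it recursively. The graph is never modified, and the $4/3$ bound comes out of the same calculation as the induction step. The complete proof consists of Lemmas~\ref{lem:connected}--\ref{lem:centroid} and Theorem~\ref{thm:finite}. As a by-product, recursing on several branches shows that the worst-case factor tends to $1$. The recurrence, whose tightness was left open in~\cite{niu2026}, is therefore not tight for large $\ell$.

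Niu and Jia also considered $k$-fold coverage by exactly $k$ stations, proving the factor $2$ in general and $5/3$ for $k=2$. These results do not need the continuous space either. For general $k$, we only restate their counting argument in the original graph. For $k=2$, we apply their deletion and overlap estimates to a single induced path that starts at a suitable station. This removes the maximum-weight independent set, the third-largest budget, and the accompanying case analysis, and it improves the factor to $8/5$. All proofs below are self-contained.

\section{Related work}
\label{sec:related}

Toregas et al.~\cite{toregas1971} modeled emergency facility location as set cover, and Hogan and ReVelle~\cite{hogan1986} added backup coverage. Bhowmick et al.~\cite{bhowmick2016} studied multiple coverage with variable radii in metric spaces. For Em-VC, both station limits and twofold coverage were suggested by Angel et al.~\cite{angel2026}. That paper and~\cite{niu2026} are the closest earlier work, and we know of no other proof of the recurrence.

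Graphs that record which balls touch are a familiar tool. Heggernes and Lokshtanov~\cite{heggernes2006} used one for broadcast domination, and Niu and Jia used the intersection graph of balls in the expanded space. Our contact graph is a discrete version of the latter. The absorption estimate in Lemma~\ref{lem:centroid}(i) plays the role of \cite[Lemma~6]{niu2026}, which builds on \cite[Lemma~10]{angel2026}.

For the minimum sum of radii problem, Grandoni et al.~\cite{grandoni2026} recently obtained a randomized polynomial-time approximation scheme. Two standard operations that we use also appear there: replacing a connected family of balls by one ball of twice their total radius, and enlarging a ball slightly to absorb small neighbors. Their guarantee compares solutions with the same limit on the number of centers. Here a constant number of stations is compared with an unlimited number.

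The centroid of a tree goes back to Jordan~\cite{jordan1869}, and its vertex-weighted form is classical in location theory~\cite{goldman1971,kariv1979}. We include the usual short argument for the one property that we need.

\section{Problem formulation}
\label{sec:model}

\subsection{Budgets and ordinary coverage}

We keep the notation of~\cite{niu2026}. Throughout, $G=(V,E)$ is a connected undirected simple graph with $n$ vertices, $m\ge1$ edges, positive edge lengths $w(e)$, and shortest-path distance $d$. The response cost of an edge $e=\{r,s\}$ from a vertex $v$ is
\[
c_v(e)=\min\{d(v,r),d(v,s)\}+w(e).
\]
For all $u,v\in V$, the triangle inequality gives
\begin{equation}
\label{eq:triangle}
c_u(e)\le d(u,v)+c_v(e).
\end{equation}
Given budgets $p_v\ge0$ for $v\in V$, the \emph{stations} are the vertices of positive budget, and $v$ \emph{covers} $e$ when $c_v(e)\le p_v$. The cost of an assignment is $\sum_v p_v$. We write $\OPT$ for the least cost of covering every edge, and $A_\ell$ for the least cost of doing so with at most $\ell$ stations.

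Each budget $p_v$ can be lowered to zero or to one of the values $c_v(e)$ without losing coverage, so all minima in this paper are attained. As observed in~\cite{niu2026}, it also follows that $A_\ell$ can be found by testing at most $(n(m+1))^\ell$ assignments. For fixed $\ell$ and rational edge lengths, this takes polynomial time.

\subsection{Multiple coverage}

For $1\le k\le n$, let $\OPT_k$ be the least cost of covering every edge by at least $k$ distinct stations. Let $U_k$ be the least cost of doing so with exactly $k$ stations. In the latter case each station $v$ has to cover all of $E$, which takes budget
\[
M(v)=\max_{e\in E}c_v(e).
\]
Hence $U_k$ is the minimum of $M(v_1)+\cdots+M(v_k)$ over distinct vertices $v_1,\ldots,v_k$.

\section{The contact graph and basic properties}
\label{sec:contact}

Fix a budget assignment $p$. For a set $K$ of stations, let $p(K)$ be its total budget, and let $E(K)$ be the set of edges covered by its members.

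A station $v$ \emph{reaches} a vertex $z$ if $d(v,z)\le p_v$. Thus a station reaches itself and both endpoints of every edge that it covers. The \emph{contact graph} $H$ has the stations as its vertices, and two stations are adjacent if they reach a common vertex. Adjacent stations $u,v$ satisfy $d(u,v)\le p_u+p_v$. A nonempty set $K$ of stations is \emph{connected} if the induced subgraph $H[K]$ is connected.

\subsection{Connectivity of covers}

\begin{lemma}[Covers are connected]
\label{lem:connected}
If $E(K)=E$, then $K$ is connected.
\end{lemma}

\begin{proof}
For each $z\in V$, the members of $K$ that reach $z$ form a clique $K_z$ of $H$, and $K$ is the union of these cliques. For each edge $\{r,s\}\in E$, a member of $K$ covering it lies in $K_r\cap K_s$. Since $G$ is connected, so is the union.
\end{proof}

\subsection{Response costs along paths of stations}

\begin{lemma}[Path bound]
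\label{lem:path}
If $Q$ is a path in $H$ from $u$ to a station covering $e$, then
\[
c_u(e)\le 2p(Q)-p_u.
\]
Consequently, if $K$ is connected and one of its members reaches $z$, then budget $2p(K)$ at $z$ covers $E(K)$.
\end{lemma}

\begin{proof}
Let $Q$ consist of $u=v_1,\ldots,v_j$, where $j\ge1$. By~\eqref{eq:triangle},
\[
c_u(e)\le\sum_{i=1}^{j-1}(p_{v_i}+p_{v_{i+1}})+p_{v_j}=2p(Q)-p_u.
\]
If $u\in K$ reaches $z$ and $e\in E(K)$, choose $Q$ inside $K$. Then $c_z(e)\le p_u+c_u(e)\le2p(K)$.
\end{proof}

\section{Ordinary coverage with few stations}
\label{sec:finite}

For a set $K$ of stations of $p$, let $A_\ell(K)$ be the least cost of a new assignment that covers $E(K)$ with at most $\ell$ stations. These may be placed anywhere in $G$, and distances are always measured in $G$.

\subsection{Splitting at a centroid}

\begin{lemma}[Centroid splitting]
\label{lem:centroid}
Let $K$ be connected, with $|K|\ge2$ and $S=p(K)$. There are a station $u\in K$ and a partition of $K\setminus\{u\}$ into connected sets, called branches, with the following properties.
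\begin{enumerate}
\item[(i)] For every branch $Y$, budget $p_u+2p(Y)$ at $u$ covers $E(Y\cup\{u\})$.
\item[(ii)] If $x$ is the largest total budget of a branch, then
\[
A_1(K)\le p_u+2x,
\qquad
A_1(K)\le 2S-2x.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Take a spanning tree $T$ of $H[K]$, and call the components of $T-u$ the branches at $u$. Choose $u$ so that its heaviest branch $X$ has the least possible total budget $x$. Let $v$ be the neighbor of $u$ in $T$ that lies in $X$. The branches at $v$ are $K\setminus X$ and proper subsets of $X$. One of them has total budget at least $x$, so $S-x\ge x$.

For each branch $Y$, some vertex $z$ is reached both by $u$ and by a member of $Y$. Budget $2p(Y)$ at $z$ covers $E(Y)$ by Lemma~\ref{lem:path}, and $d(u,z)\le p_u$. With~\eqref{eq:triangle}, this proves (i) and hence the first bound in (ii).

For the second bound, take a vertex reached by both $u$ and $v$. Applying Lemma~\ref{lem:path} to the connected sets $X$ and $K\setminus X$ shows that budget $2\max\{x,S-x\}=2S-2x$ at this vertex covers $E(K)$.
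\end{proof}

\subsection{The recurrence}

\begin{theorem}[Niu and Jia~\cite{niu2026}]
\label{thm:finite}
Put $\alpha_0=2$ and
\[
\alpha_\ell=1+\frac{\alpha_{\ell-1}}{4+\alpha_{\ell-1}},
\qquad \ell\ge1,
\]
so that $\alpha_1=4/3$. Then $A_\ell\le\alpha_\ell\OPT$ for every $\ell\ge1$.
\end{theorem}

\begin{proof}
Let $p$ be an optimal solution. Its stations form a connected set by Lemma~\ref{lem:connected}, so it suffices to prove that $A_\ell(K)\le\alpha_\ell\,p(K)$ for every connected set $K$. We use induction on $\ell$.

The claim is clear if $|K|=1$. Otherwise, take $S,u,x$ from Lemma~\ref{lem:centroid} and let $X$ be a heaviest branch. Write $y=S-p_u-x$ for the total budget of the other branches, and put $\alpha=\alpha_{\ell-1}$. Then
\begin{align}
A_\ell(K)&\le 2S-2x,\label{eq:meet}\\
A_\ell(K)&\le p_u+2x,\label{eq:absorb}\\
A_\ell(K)&\le p_u+2y+\alpha x.\label{eq:recurse}
\end{align}
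The first two bounds follow from Lemma~\ref{lem:centroid}(ii). If $\ell=1$, then $\alpha=2$, and \eqref{eq:recurse} follows from~\eqref{eq:absorb}. If $\ell\ge2$, the induction hypothesis covers $E(X)$ with at most $\ell-1$ stations at cost at most $\alpha x$. Adding $p_u+2y$ to the budget at $u$ covers the rest of $E(K)$ by Lemma~\ref{lem:centroid}(i), which proves~\eqref{eq:recurse}.

Adding the three bounds with weights $\alpha,2,2$ gives
\[
(4+\alpha)A_\ell(K)\le 2\alpha S+4(p_u+x+y)=(4+2\alpha)S.
\]
This is the required inequality $A_\ell(K)\le\alpha_\ell S$.
\end{proof}

\begin{corollary}[\cite{niu2026}]
\label{cor:finite}
We have $A_2\le\frac54\OPT$, and the factors $\alpha_\ell$ decrease to $\sqrt5-1$.
\end{corollary}

Indeed, $\alpha_2=5/4$. The map $\alpha\mapsto1+\alpha/(4+\alpha)$ is increasing and $\alpha_1<\alpha_0$, so the sequence decreases. Its limit is the positive root of $\alpha^2+2\alpha=4$.

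This completes the proof of the main theorem. The remaining results are further uses of the contact graph.

\subsection{Large station limits}

Covering all heavy branches recursively brings the factor arbitrarily close to $1$.

\begin{theorem}
\label{thm:scheme}
Put $\ell_1=1$ and $\ell_{t+1}=2t(t+1)\ell_t$. For every integer $t\ge1$,
\[
A_{\ell_t}\le\left(1+\frac1t\right)\OPT.
\]
Hence ordinary Em-VC with rational edge lengths has a polynomial-time approximation scheme.
\end{theorem}

\begin{proof}
As before, it suffices to prove $A_{\ell_t}(K)\le(1+1/t)p(K)$ for every connected $K$. Lemma~\ref{lem:path} gives the case $t=1$. For the step from $t$ to $t+1$, we may assume $|K|\ge2$ and apply Lemma~\ref{lem:centroid}. Averaging the bounds in (ii) gives $A_1(K)\le S+p_u/2$, which is enough if $p_u\le2S/(t+1)$.

Otherwise, $S-p_u<(t-1)S/(t+1)$. Put $N=2t(t+1)$. Fewer than $N$ branches have total budget greater than $S/N$, and we cover the edges of each by the induction hypothesis. By (i), adding $p_u+2S/N$ to the budget at $u$ covers the rest of $E(K)$. This uses at most $1+(N-1)\ell_t\le\ell_{t+1}$ stations and costs at most
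\begin{align*}
p_u+\frac{2S}{N}+\left(1+\frac1t\right)(S-p_u)
 &=S+\frac{S}{t(t+1)}+\frac{S-p_u}{t}\\
 &\le S+\frac{S}{t+1}.
\end{align*}
For each fixed $t$, the enumeration in Section~\ref{sec:model} finds a solution of cost $A_{\ell_t}$ in polynomial time.
\end{proof}

\section{Multiple coverage with exactly \texorpdfstring{$k$}{k} stations}
\label{sec:multiple}

For completeness, we give the counting argument of~\cite{niu2026} directly in $G$. It is not used elsewhere in this paper.

\begin{theorem}[Niu and Jia~\cite{niu2026}]
\label{thm:general}
For $1\le k\le n$, we have $U_k\le2\OPT_k$.
\end{theorem}

\begin{proof}
Fix an optimal $k$-fold cover $p$, a vertex $v$, and an edge $e$ with $c_v(e)=M(v)$. Follow a shortest path from $v$ to a nearer endpoint of $e$, and then traverse $e$. Let the edges traversed be $e_i=\{z_{i-1},z_i\}$, in order, with $z_0=v$. Their total length is $M(v)$. If a station $u$ covers $e_i$ and $e_j$ with $i\le j$, then
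\[
w(e_i)+\cdots+w(e_j)=c_v(e_j)-d(v,z_{i-1})
\le d(z_{i-1},u)+c_u(e_j)\le2p_u.
\]
Thus the traversed edges covered by $u$ have total length at most $2p_u$. Summing over $u$ gives $kM(v)\le2\OPT_k$ for every $v$, and the theorem follows.
\end{proof}

\section{An improved guarantee for twofold coverage}
\label{sec:twofold}

Let $e_0$ be a longest edge of $G$, and put $w_0=w(e_0)$.

\subsection{Two stations from an ordinary cover}

The next lemma is a discrete counterpart of the merging, rounding, and overlap estimates in \cite[Lemmas~3, 4, and~9]{niu2026}. Its proof finds a central edge of a tree by a standard pigeonhole argument.

\begin{lemma}
\label{lem:pair}
If $E(K)=E$, then $U_2\le2p(K)+w_0$. If, in addition, two distinct members $a,b$ of $K$ cover $e_0$, then $U_2\le2p(K)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:connected}, $H[K]$ has a spanning tree $T$. Under the additional hypothesis, $a$ and $b$ are adjacent in $H$, and we choose $T$ to contain $ab$. Give each edge $uv$ of $T$ the length $d(u,v)\le p_u+p_v$, write $d_T$ for distance in $T$, and put
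\[
D=\max_{u,v\in K}\bigl(p_u+d_T(u,v)+p_v\bigr),
\]
where $u=v$ is allowed. If $Q$ is the tree path between a maximizing pair, then $D\le2p(Q)\le2p(K)$. Under the additional hypothesis, $D\le2p(K)-w_0$. Indeed, either $Q$ omits one of $a,b$, each of which has budget at least $w_0$, or $Q$ uses the edge $ab$, whose length is at most
\[
(p_a-w_0)+w_0+(p_b-w_0)=p_a+p_b-w_0.
\]
Both claims will therefore follow from $U_2\le D+w_0$.

Subdivide each edge $uv$ of $T$ so that it becomes a copy of a shortest $u$--$v$ path of $G$. Each node of the resulting tree represents a vertex of $G$ and inherits its value of $M$. Tree distances are at least the corresponding distances in $G$. For each node $z$, choose a station $\sigma(z)\in K$ that covers an edge of maximum response cost from $z$, and regard $\sigma(z)$ as an original node of $T$. By~\eqref{eq:triangle},
\[
M(z)\le d_T(z,\sigma(z))+p_{\sigma(z)}.
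\]
If $\sigma(z)=z$ for some node $z$, then $M(z)\le p_z\le D/2$. Any neighbor $z'$ of $z$ in $G$ has $M(z')\le D/2+w_0$, and we are done.

Otherwise, let each node $z$ select the first edge of its tree path to $\sigma(z)$. A tree has fewer edges than nodes, so some edge $rs$ is selected by both ends. The paths from $r$ to $\sigma(r)$ and from $s$ to $\sigma(s)$ overlap exactly in $rs$, and their union is the path between $\sigma(r)$ and $\sigma(s)$. Since $r$ and $s$ represent the two endpoints of an edge of $G$,
\[
U_2\le M(r)+M(s)\le p_{\sigma(r)}+d_T(\sigma(r),\sigma(s))+p_{\sigma(s)}+w_0\le D+w_0.
\qedhere
\]
\end{proof}

\subsection{Splitting one induced path}

We use two observations of Niu and Jia~\cite[Lemmas~7 and~8]{niu2026}: an induced path splits into two independent sets, and deleting an independent set from a twofold cover leaves a cover. The new point is to choose the path so that one of the two deletions keeps two stations covering $e_0$.

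\begin{theorem}[Twofold coverage]
\label{thm:twofold}
We have $U_2\le\frac85\OPT_2$. In particular, $U_2\le\frac53\OPT_2$.
\end{theorem}

\begin{proof}
Let $p$ be a twofold cover of cost $S=\OPT_2$. Choose distinct stations $a,b$ covering $e_0$, labeled so that $M(a)\ge M(b)$. Then $U_2\le2M(a)$. Let $e$ be an edge with $c_a(e)=M(a)$.

The stations other than $b$ cover $E$, so $H-b$ is connected by Lemma~\ref{lem:connected}. In $H-b$, take a path with the fewest vertices from $a$ to a station covering $e$. This path is induced, so its alternate vertices form two independent sets $I$ and $J$ of $H$, with $a\in I$ and $J$ possibly empty. Lemma~\ref{lem:path} and $p_a\ge w_0$ give
\[
\tfrac12U_2\le M(a)\le2p(I)+2p(J)-w_0.
\]
Stations covering a common edge are adjacent in $H$, so every edge remains covered if we delete either $I$ or $J$. Moreover, $J$ contains neither $a$ nor $b$. Lemma~\ref{lem:pair} therefore gives
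\[
U_2\le2S-2p(I)+w_0,
\qquad
U_2\le2S-2p(J).
\]
The sum of the three bounds is $\frac52U_2\le4S$.
\end{proof}

\section{Conclusion and future directions}
\label{sec:conclusion}

The recurrence of Niu and Jia, including the single-station factor $4/3$, follows from the triangle inequality once the stations are split at a centroid. The same splitting shows that the worst-case ratio $A_\ell/\OPT$ tends to $1$. The station limits in Theorem~\ref{thm:scheme} grow quickly, however, and we have not determined the true rate of convergence or the exact ratio for $\ell=2$. For twofold coverage, the unit triangle has $U_2/\OPT_2=4/3$~\cite{niu2026}, so the worst-case ratio lies in $[4/3,8/5]$. Its exact value remains open.

\end{document}
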